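# RABS: Relaxation and Balancing based Data Subset Selection with Optimal, Budget-Free Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Validation-based data selection looks for $k$ training examples whose gradient step gives the smallest validation loss. Killamsetty et al. (2021a), who introduced this step in GLISTER, proved that shifted versions of its objective are submodular or weakly submodular. For cross-entropy with features of norm at most $R$, this gives the approximation ratio $1-e^{-1/(2R^2+1)}$. We improve the ratio to $1-O(1/k)$ for fixed $R$ and step size, and prove that the order $1/k$ is optimal unless P = NP. Both facts follow from additive bounds on the unshifted objective. For the logistic, squared, hinge, perceptron and cross-entropy losses, our deterministic polynomial-time algorithm RABS has an explicit error per validation point that does not depend on the budget, the dimension or the amount of data. The error of greedy selection can instead grow linearly with the budget. For each loss, each step size and each number of classes, improving our error by more than a universal constant factor is NP-hard.

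## 1 Introduction

Training on a small subset of the data saves computation, and choosing the subset with a clean validation set protects against label noise and class imbalance. The GLISTER framework (Killamsetty et al. 2021a) does both. It repeatedly selects the subset whose gradient step maximizes the validation log-likelihood. This discrete problem is NP-hard, and its known guarantees allow the loss of a constant fraction of the objective. We have three goals.

**Goal 1:** Obtain a near-optimal approximation ratio for cross-entropy.

**Goal 2:** Bound the error in the validation loss itself, independently of the budget.

**Goal 3:** Determine how small this error can be made in polynomial time.

### 1.1 Background and Related Work

**Data Selection:** Theorem 1 of Killamsetty et al. (2021a) reduces the selection step to submodular or weakly submodular maximization by shifting the objective. The stated ratios are $1-1/e$ for the logistic, hinge and perceptron losses, $1/e$ for the squared loss, and $1-e^{-1/(2R^2+1)}$ for cross-entropy. CRAIG (Mirzasoleiman et al. 2020) and GRAD-MATCH (Killamsetty et al. 2021b) optimize gradient-matching objectives instead. GREATS (Wang et al. 2024) applies greedy selection to a quadratic model of the one-step objective, which need not be submodular (Vafaee and Khan 2026). Cai et al. (2026) give a constant ratio for bilevel selection with group quotas, assuming two-sided weak submodularity.

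**Weakly Submodular Functions:** With submodularity ratio $\gamma$, greedy selection attains $1-e^{-\gamma}$ (Das and Kempe 2011). This is optimal in the value oracle model (Harshaw et al. 2019). Curvature gives sharper analyses (Bian et al. 2017; Neagu et al. 2026). Lemma 2 below shows that no analysis of greedy selection can give a ratio tending to one for our problem.

**Discrepancy and Rounding:** Our rounding is based on the Gram–Schmidt walk of Bansal et al. (2018). Its analysis uses their decomposition into pivot phases, as sharpened by Harshaw et al. (2024). We preserve quotas by moving in their null space, as in the cube method (Deville and Tillé 2004). Ercan (2026) gives vector balancing roundings with exactly feasible outputs for constraint families that include ours. We claim no novelty for the existence of such random roundings. We need a deterministic version adapted to the validation loss, and derive it with pessimistic estimators (Raghavan 1988). Karnin and Liberty (2019) use discrepancy to construct coresets. Reducing from a bounded-occurrence gap problem follows the discrepancy hardness proof of Charikar et al. (2011).

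### 1.2 Our Contribution

We determine, up to a universal constant, the best additive error achievable in polynomial time for every loss in Theorem 1 of Killamsetty et al. (2021a). Let $\rho$ be the product of the step size, the feature norm bound and the gradient norm bound. One example can move a validation score by $\rho$, and a subset can move it by $k\rho$. The error of RABS per validation point is at most the following quantity.

| Validation loss | $\Phi(\rho)$ |
|---|---|
| Logistic | $\log\cosh(\rho/2)$ |
| Squared | $\rho^2$ |
| Hinge, perceptron | $\rho/2$ |
| Cross-entropy with $C$ classes | $\min\{\rho^2/2,\ \rho\sqrt{2\log C}\}$ |

Theorem 2 proves this bound. Theorem 1 gives the matching hardness result, including the factor $\sqrt{\log C}$. On the shifted cross-entropy objective used by GLISTER, **the best ratio is $1-\Theta(1/k)$**, and there is a polynomial-time approximation scheme (Theorem 3). For example, with unit features and step size $0.05$, the guarantee rises from $1-e^{-1/3}\approx0.283$ to $1-0.05/k$.

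## 2 Problem Formulation

**Notation:** The training set $\mathcal U$ has $n$ points and the validation set $\mathcal V$ has $m$ points. As in the proofs for GLISTER, the model is linear, or is the last layer of a network. A feature vector $x\in\mathbb R^d$ has score $z=\theta x$. Here $\theta\in\mathbb R^{C\times d}$ with $C\ge2$ for cross-entropy, and $\theta\in\mathbb R^{1\times d}$ otherwise. Norms are Euclidean or Frobenius, logarithms are natural, and inputs are rational.

Let $g_j$ be the negative training-loss gradient of example $j$ at $\theta$. Let $\ell_i$ be the loss of validation point $(x_i,y_i)$ as a function of its score. With step size $\eta>0$, the selection step maximizes

$$G(S)=-\sum_{i\in\mathcal V}\ell_i\Big(\big(\theta+\eta\sum_{j\in S}g_j\big)x_i\Big).\tag{1}$$

We assume $\|x_i\|\le R$ and $\|g_j\|\le\sigma$, and put $\rho=\eta R\sigma>0$.

**Constraints:** The set $\mathcal U$ is partitioned into groups with integer quotas summing to $k\ge1$. A subset is feasible if it meets every quota exactly, and OPT is the largest feasible value of $G$. One group gives $|S|=k$, and grouping by label gives class-balanced selection. To express $|S|\le k$, add $k$ dummy points with zero gradient.

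**Losses:** Cross-entropy is $\ell(z)=\operatorname{lse}(z)-z(y)$, where $\operatorname{lse}(z)=\log\sum_c e^{z(c)}$. The other four losses, which we call scalar, share one form. Their labels are $\pm1$, except that the squared loss allows real labels.

**Lemma 1.** *Each scalar loss can be written as $\ell(z)=\alpha(z)+h((z-\zeta)^2)$. Here $\alpha$ is affine, $h$ is concave and nondecreasing on $[0,\infty)$, $h(0)=0$, and $h(\rho^2)=\Phi(\rho)$.*

The decompositions are as follows.

| Loss | $\ell(z)$ | $\alpha(z)$ | $\zeta$ | $h(v)$ |
|---|---|---|---|---|
| Logistic | $\log(1+e^{-yz})$ | $\log2-yz/2$ | $0$ | $\log\cosh(\sqrt v/2)$ |
| Squared | $(y-z)^2$ | $0$ | $y$ | $v$ |
| Hinge | $\max(0,1-yz)$ | $(1-yz)/2$ | $y$ | $\sqrt v/2$ |
| Perceptron | $\max(0,-yz)$ | $-yz/2$ | $0$ | $\sqrt v/2$ |

In the first row, $h$ is concave because $h'(v)=\tanh(\sqrt v/2)/(4\sqrt v)$ is decreasing.

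**The Shifted Objective:** Suppose both the training and validation losses are cross-entropy, and all features have norm at most $R$. Then $g_j=(\mathbf 1_{y_j}-\operatorname{softmax}(\theta x_j))x_j^\top$, where $\mathbf 1_c$ is the indicator vector of class $c$. We may therefore take $\sigma=\sqrt2R$.

Let $\Delta\le2R^2$ be the difference between the largest and smallest entries among all the vectors $g_jx_i$. The proxy $\hat G$ in the cross-entropy proof of Killamsetty et al. (2021a), normalized to vanish at $\emptyset$, is

$$F(S)=G(S)-G(\emptyset)+\eta m(\Delta+1)|S|.\tag{2}$$

Indeed, their two shifts together add $\eta(\Delta+1)$ for each pair of a selected point and a validation point. Their ratio $1-e^{-1/(2R^2+1)}$ is the greedy guarantee for this function.

## 3 The RABS Framework

We begin by strengthening the NP-hardness of the selection step to a quantitative lower bound.

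**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Fix one of the five losses, a rational $\rho>0$, and, for cross-entropy, any $C\ge2$. Unless P = NP, no polynomial-time algorithm always returns a feasible $S$ with*

$$G(S)\ge\mathrm{OPT}-c_0\,m\,\Phi(\rho).$$

*This holds under either $|S|=k$ or $|S|\le k$. It holds even when the training and validation losses agree, all features have norm at most one, $R=\sigma=1$ and $\eta=\rho$.*

The proof is in Appendix A. We next give an algorithm that matches this bound.

### Relaxation and Balancing Algorithm

Write $\Gamma u=\eta\sum_j u(j)g_j$ for $u\in\mathbb R^n$. Let $P$ be the set of $\pi\in[0,1]^n$ whose sum on each group equals its quota. The function

$$G(\pi)=-\sum_{i\in\mathcal V}\ell_i((\theta+\Gamma\pi)x_i)$$

is concave and extends (1). RABS maximizes it and then rounds the solution along directions that change the parameters as little as possible. The orientation of each step is chosen using an explicit upper bound $Y_t=\sum_iY^i_t$ on the validation loss, given in equations (7)–(10) of Appendix B.

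> **Algorithm 1: RABS** (accuracy $\epsilon>0$)
>
> 1. Find $\pi_0\in P$ with $G(\pi_0)\ge\max_PG-\epsilon/2$.
> 2. For $t=1,2,\dots$, while $\pi_{t-1}$ has a fractional coordinate:
>    - Let the pivot $p_t$ be its first fractional coordinate.
>    - Let $W_t$ be the space of vectors that are supported on its fractional coordinates and sum to zero on each group.
>    - Let $u_t$ minimize $\|\Gamma u\|$ over $u\in W_t$ with $u(p_t)=1$.
>    - Let $s^-<0<s^+$ be the extreme values of $s$ for which $\pi_{t-1}+su_t\in[0,1]^n$.
>    - Set $\pi_t=\pi_{t-1}+s_tu_t$, choosing $s_t\in\{s^-,s^+\}$ to give the smaller $Y_t$.
> 3. Return the support $S$ of the final vector.

**Theorem 2.** *For each of the five validation losses and arbitrary gradients with $\|g_j\|\le\sigma$, RABS returns a feasible $S$ with*

$$G(S)\ \ge\ \max_{\pi\in P}G(\pi)-m\,\Phi(\rho)-\epsilon\ \ge\ \mathrm{OPT}-m\,\Phi(\rho)-\epsilon.$$

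*It is deterministic and runs in time polynomial in the input length and $\log(1/\epsilon)$. For cross-entropy, $\Phi(\rho)$ can be replaced by $\min\{\Phi(\rho),2\rho\sqrt k\}$. For each scalar loss, the supremum of $(\max_PG-\mathrm{OPT})/m$ over instances is exactly $\Phi(\rho)$.*

The proof is in Appendix B. On sets of size $k$, each of GLISTER's proxies differs from $G$ by a constant. Returning the better of the RABS set and the set found by submodular maximization therefore also retains any multiplicative guarantee of the latter.

### Approximation Ratio for Cross-Entropy

We now return to the function $F$ in (2). Let $F^*=\max_{|S|=k}F(S)$.

**Theorem 3.** *In the setting of (2), the following hold for $0<\epsilon<1$.*

*(a) In time polynomial in the input length and $\log(1/\epsilon)$, RABS finds a set of size $k$ with*

$$F(S)\ge\Big(1-\frac{\min\{\eta R^4,\ 2R^2\sqrt{\log C},\ 2R^2\sqrt{2k}\}}{k}-\epsilon\Big)F^*.$$

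*(b) For every $k$, the ratio $1-\epsilon$ is achievable in time $n^{O(R^4/\epsilon^2)}$ times a polynomial. It is also achievable in time $f(R,C,\epsilon)$ times a polynomial of fixed degree, for some function $f$.*

*(c) Fix $R=1$, a rational $\eta>0$ and $C\ge2$. Unless P = NP, no polynomial-time algorithm achieves the ratio $1-c_0\min\{\eta,\sqrt{\log C}\}/(10k)$ on all instances. In particular, there is then no fully polynomial-time approximation scheme.*

For unit features, the optimal ratio is thus $1-\Theta(\min\{\eta,\sqrt{\log C}\}/k)$. Greedy selection does not achieve this, even with exact marginal gains.

**Lemma 2.** *For every $\eta>0$ and $k$, there is a cross-entropy instance with $C=m=2$ and $R=1$ on which $k$ greedy steps, on either $G$ or $F$, give*

$$\mathrm{OPT}-G(S)\ge\eta(k-2)/16-2.$$

*For fixed $\eta$, the greedy ratio on $F$ is at most $1-1/160+O(1/k)$.*

Theorem 3 and Lemma 2 are proved in Appendices C and D.

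## 4 Conclusion

The selection step of GLISTER can be solved with an error that does not grow with the budget, and this error is optimal up to a universal constant unless P = NP. For cross-entropy, it replaces a constant approximation ratio by one that tends to one at the optimal rate.

Our results concern the one-step, last-layer objective, and do not address the full bilevel problem. RABS solves one convex program and up to $n$ least-squares problems, so it costs more than stochastic greedy selection. We have not evaluated it experimentally. A near-linear running time and the exact hardness constant are left open.

## A Proof of Hardness of Approximation (Theorem 1)

We show that error $c_0m\Phi(\rho)$ is NP-hard to achieve. Symbols introduced in an appendix are local to it. We use two published results.

**Gap matching (Petrank 1994).** There is $\gamma\in(0,1)$ for which the following problem is NP-hard. The input is a set $X$ of $3q$ elements and a family $\mathcal T$ of triples, with each element in at most three triples. In a YES instance there are $q$ disjoint triples, called a perfect matching. In a NO instance every disjoint subfamily has at most $(1-\gamma)q$ triples.

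**Sudakov minoration for signs (Talagrand 1993; see also Bednorz and Latała 2014).** There is a universal $L$ such that the following holds. If $v_1,\dots,v_N$ have pairwise Euclidean distances at least $a$ and $\|v_l\|_\infty\le b$ for all $l$, then a uniform sign vector $\xi$ satisfies

$$\mathbb E\max_l\langle\xi,v_l\rangle\ge L^{-1}\min\{a\sqrt{\log N},\ a^2/b\}.$$

### A.1 The Common Reduction

For $T\subseteq\mathcal T$ and $a\in X$, put

$$r_a(T)=|\{\tau\in T:a\in\tau\}|-1\in\{-1,0,1,2\}.$$

Let $\delta=\gamma/7$. Call $T$ *far* if $r_a(T)\ne0$ for at least $\delta|X|$ elements.

In a NO instance every $T$ is far. To see this, suppose $b$ elements have $r_a(T)\neq0$, and delete the at most $3b$ triples of $T$ containing them. The remaining triples are disjoint and leave at most $b+2\cdot3b$ elements uncovered. Hence $7b\ge\gamma|X|$.

Our training set will consist of $\nu$ copies of $\mathcal T$, with one point per triple and budget $k=\nu q$. A subset $S$ thus specifies $\nu$ subfamilies. We will obtain a number $G_0$ and a universal $c_1>0$ such that:

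1. If all the subfamilies are perfect matchings, then $G(S)=G_0$.
2. If all the subfamilies are far, then $G(S)\le G_0-c_1m\Phi(\rho)$.

These properties prove the theorem with $c_0=c_1/2$. On a YES instance, a set within $c_0m\Phi(\rho)$ of OPT has a subfamily that is not far. On a NO instance no set has one, and the condition can be checked in polynomial time.

The features use $B$ blocks of coordinates. Both $B$ and $\nu$ will depend only on the loss, $\rho$ and $C$. Put $H=\lceil\sqrt B\rceil$. Take standard basis vectors $e_*$, $e_{s,a}$ for $s\in[B]$ and $a\in X$, and $f_i$ for each validation point $i$.

A triple $\tau$ placed in block $s$ has feature vector

$$\tfrac12\Big(e_*+\sum_{a\in\tau}e_{s,a}\Big).$$

There is one validation point $i=(a,\xi)$ for every $a\in X$ and $\xi\in\{\pm1\}^B$, with

$$x_i=\tfrac12f_i+\frac1{2H}\sum_{s}\xi_se_{s,a}.$$

All these vectors have norm at most one, and the instance has polynomial size. The inner product of the two displayed vectors is $\xi_s/(4H)$ if $a\in\tau$, and zero otherwise.

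We let $\theta$ vanish on every $e_{s,a}$. Its value on $e_*$ sets the common score of the training points. Its value on $f_i$ sets the initial score of validation point $i$. These scores can be prescribed independently. Finally, set $\eta=\rho$.

### A.2 Scalar Losses

Take $B=\nu=1$. Give all training points the (label, score) pair $(1,0)$ for the logistic and hinge losses, $(1,-1)$ for the perceptron loss, and $(1/2,0)$ for the squared loss. Then $g_j=\kappa x_j^\top$, where $\kappa=1/2$ for the logistic loss and $\kappa=1$ otherwise. Put $\lambda=\kappa\rho/4\ge\rho/8$.

Give validation point $(a,\xi)$ label $1$ and initial score $\zeta-\lambda\xi$, with $\zeta$ from Lemma 1. After selecting $T$, its score is $\zeta+\lambda\xi r_a(T)$. The changes in the affine part of the loss cancel between the two signs, so

$$G(S)=G_0-2\sum_{a\in X}h(\lambda^2r_a(T)^2),\qquad G_0=-m\alpha(\zeta).$$

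This gives property 1. Since $m=2|X|$, a far $T$ satisfies

$$G_0-G(S)\ge\delta m\,h(\rho^2/64)\ge\frac{\delta}{64}\,m\Phi(\rho),$$

where the last step uses concavity and $h(0)=0$. This is property 2.

### A.3 Cross-Entropy Loss

We use $M\le C-1$ active classes $1,\dots,M$. Each active class $c$ receives a set $I_c$ of $t$ blocks. For each $s\in I_c$, place a copy of $\mathcal T$ in block $s$ with label $c$, so that $\nu=Mt$. Write $T_{c,s}$ for the subfamily selected from this copy.

Set all training scores to zero. A point with label $c$ then has $g_j=(\mathbf 1_c-\frac1C\mathbf 1)x_j^\top$, where $\mathbf 1$ is the all-ones vector. Its norm is at most one. The all-ones term shifts all scores equally and does not affect the loss.

Give validation point $(a,\xi)$ label $C$, and put $\lambda=\rho/(4H)$. Its initial score is $-\lambda\sum_{s\in I_c}\xi_s$ for an active class $c$, zero for class $C$, and $-C$ for every other class. After the step, its loss is

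$$\log\Big(W+\sum_{c=1}^Me^{Z_c}\Big),\qquad Z_c=\lambda\sum_{s\in I_c}\xi_s\,r_a(T_{c,s}),$$

where $W=1+(C-M-1)e^{-C}\in[1,2]$. Property 1 holds with $G_0=-m\log(W+M)$.

Assume now that every $T_{c,s}$ is far, and let $E=(G_0-G(S))/m$. We bound $E$ for two choices of the parameters.

**One active class.** Take $B=M=t=1$, and put $z=\rho\,r_a(T_{1,1})/4$. The excess loss at $a$, averaged over the two signs, is

$$\frac12\log\Big(1+\frac{2W}{(W+1)^2}(\cosh z-1)\Big)\ge\frac29\log\cosh z.$$

Here we used $2W/(W+1)^2\ge4/9$ and concavity of the logarithm. Since $\log\cosh u\ge\frac13\min\{u^2,u\}$ for $u\ge0$,

$$E\ge\frac{\delta}{216}\min\{\rho^2,\rho\}.\tag{3}$$

**Many active classes.** Let $K=\lceil2^{12/\delta}\rceil$. Fix a universal integer $t_0\ge2$ such that $\log(\delta2^t/4)\ge t/2$ for all $t\ge t_0$. Take $t\ge t_0$, $M=2^t$ and $B=Kt$.

There are $M$ words in $[K]^t$ of which any two agree in at most $\delta t/4$ positions. Indeed, two random words violate this with probability at most $2^tK^{-\delta t/4}\le4^{-t}$, and there are fewer than $4^t$ pairs. Identify the blocks with $[t]\times[K]$, and let $I_c$ be the graph of word $c$. Then $|I_c\cap I_{c'}|\le\delta t/4$ for $c\ne c'$.

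Let $v_{a,c}\in\mathbb R^B$ have entries $r_a(T_{c,s})$ on $I_c$ and zero elsewhere, so that $Z_c=\lambda\langle\xi,v_{a,c}\rangle$. Call $(a,c)$ *heavy* if $v_{a,c}$ has at least $\delta t/2$ nonzero entries.

The number of nonzero entries is at most $t$, and its average over $(a,c)$ is at least $\delta t$. At least a $\delta/2$ fraction of the pairs are therefore heavy. It follows that at least a $\delta/4$ fraction of the elements $a$ have at least $\delta M/4$ heavy classes.

Fix such an $a$. Its heavy vectors have entries bounded by $2$ in absolute value. Their pairwise squared distances are at least $\delta t/2-\delta t/4=\delta t/4$. Sudakov minoration gives

$$\mathbb E_\xi\max_c\langle\xi,v_{a,c}\rangle\ge\frac1L\min\Big\{\sqrt{\frac{\delta t}4}\sqrt{\frac t2},\ \frac{\delta t}8\Big\}=\frac{\delta t}{8L}.$$

For every other $a$, this expectation is nonnegative. The loss is at least $\max_cZ_c$, and $\log(W+M)\le t$. Also $\lambda\ge\rho/(8\sqrt{Kt})$. Hence

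$$E\ge c_2\rho\sqrt t-t,\qquad c_2=\frac{\delta^2}{256L\sqrt K}.\tag{4}$$

**Choosing the construction.** Let $t^*=\lfloor\min\{c_2^2\rho^2/4,\ \log_2(C-1)\}\rfloor$.

If $t^*\ge t_0$, use many active classes with $t=t^*$. Then $M\le C-1$, and (4) gives $E\ge c_2\rho\sqrt t/2$. Since $t\ge\frac12\min\{c_2^2\rho^2/4,\log C\}$, this is at least a universal multiple of $\Phi(\rho)$.

If $t^*<t_0$, then $\rho$ or $C$ is bounded by a universal constant. In either case $\Phi(\rho)$ is at most a universal multiple of $\min\{\rho^2,\rho\}$. We then use one active class and apply (3).

This proves property 2 and the theorem. ∎

## B Proof of the Guarantee for RABS (Theorem 2)

We show that rounding increases the validation loss by at most $m\Phi(\rho)+\epsilon/2$.

### B.1 The Walk

Put $D=2\eta\sigma$ and $r_t=\Gamma u_t$. Since quotas are integers, the group of $p_t$ contains another fractional coordinate $j$. The vector with entry $1$ at $p_t$, entry $-1$ at $j$ and zeros elsewhere is a candidate for $u_t$. Thus $u_t$ exists and

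$$\|r_t\|\le D.$$

Each step stays in $P$, leaves integral coordinates fixed, and makes another coordinate integral. There are at most $n$ steps, the output is feasible, and $W_t\subseteq W_{t-1}$ for $t>1$.

A *phase* is a maximal run of steps with the same pivot. It ends when that pivot becomes integral. Define $d_t=r_t$ if step $t$ starts a phase, and $d_t=r_t-r_{t-1}$ otherwise.

**Lemma 3.** *For every sequence of endpoint choices, the $d_t$ are pairwise orthogonal.*

*Proof.* Let $L_t=\{\Gamma u:u\in W_t,\ u(p_t)=0\}$, and let $L_0$ be the whole parameter space. Minimality of $u_t$ gives $r_t\perp L_t$. It suffices to show that $L_t\subseteq L_{t-1}$ and $d_t\in L_{t-1}\cap L_t^\perp$. This is clear for $t=1$.

If $t>1$ starts a phase, every vector in $W_t$ vanishes at $p_{t-1}$. Hence $\Gamma W_t\subseteq L_{t-1}$, which gives both claims.

Otherwise the pivot is unchanged, so $L_t\subseteq L_{t-1}$. The vector $u_t-u_{t-1}$ lies in $W_{t-1}$ and vanishes at the pivot, so $d_t\in L_{t-1}$. Both $r_t$ and $r_{t-1}$ are orthogonal to $L_t$, and hence so is $d_t$. ∎

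Fix $w$ in the parameter space. Define

$$e_t=\langle w,\Gamma(\pi_t-\pi_0)\rangle,\quad a_t=\langle w,r_t\rangle,\quad b_t=|\langle w,d_t\rangle|,\quad q_t=\pi_t(p_t),$$

with $a_0=q_0=0$. Split the steps $1,\dots,t$ into phases, the last possibly unfinished, and put

$$\Lambda_t=\sum_{\text{phases }I}\Big(\sum_{l\in I}b_l\Big)^2,\qquad\Lambda_0=0.$$

Within a phase $I$, the $d_l$ sum to its latest vector $r_l$. Lemma 3 gives $\sum_{l\in I}\|d_l\|^2\le D^2$. By Cauchy–Schwarz in each phase, followed by Bessel's inequality,

$$\Lambda_t\le D^2\sum_{l\le t,\ d_l\ne0}\frac{\langle w,d_l\rangle^2}{\|d_l\|^2}\le D^2\|w\|^2.\tag{5}$$

### B.2 Three Potentials

For $q\in[0,1]$, let $\psi(q,a)=\log(1-q+qe^a)-qa$. This function and its derivative in $a$ vanish at $a=0$. Its second derivative in $a$ is the variance of a Bernoulli variable, and so lies in $[0,1/4]$. In particular, $\psi\ge0$ and $|\partial_a\psi(q,a)|\le|a|/4$. Also $\psi(0,a)=\psi(1,a)=0$. Define

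$$\begin{aligned}
K_t(w)&=e_t+\psi(q_t,a_t)+\tfrac18(D^2\|w\|^2-\Lambda_t),\\
Q_t(w)&=e_t^2+q_t(1-q_t)a_t^2+\tfrac14(D^2\|w\|^2-\Lambda_t),\\
J_t&=\|\Gamma(\pi_t-\pi_0)\|^2+D^2\sum_j\pi_t(j)(1-\pi_t(j)).
\end{aligned}$$

By (5), $K_t(w)\ge e_t$ and $Q_t(w)\ge e_t^2$. The initial values satisfy

$$K_0(w)=\tfrac18D^2\|w\|^2,\qquad Q_0(w)=\tfrac14D^2\|w\|^2,\qquad J_0\le D^2k.$$

Given the first $t-1$ steps, let $\mathbb E_t$ average over $s_t\in\{s^-,s^+\}$ with the weights that make $\mathbb E_ts_t=0$. We call $X_t$ a supermartingale if $\mathbb E_tX_t\le X_{t-1}$ after every history. Affine functions of $\pi_t$ satisfy this with equality.

**Lemma 4.** *For every $w$, the processes $\exp K_t(w)$, $Q_t(w)$ and $J_t$ are supermartingales.*

*Proof.* The quantities $p_t,u_t,a_t,b_t,\Lambda_t$ do not depend on $s_t$. Put $q=\pi_{t-1}(p_t)$. Then $q_t=q+s_t$ and $e_t=e_{t-1}+a_ts_t$.

Let $a'=0$ if step $t$ starts a phase, and $a'=a_{t-1}$ otherwise. At the start of a phase we have $q_{t-1}\in\{0,1\}$. In both cases, therefore, the middle terms of $K_{t-1}$ and $Q_{t-1}$ equal $\psi(q,a')$ and $q(1-q)(a')^2$. Also $|a_t-a'|=b_t$.

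Let $T$ be the sum of $b_l$ over the earlier steps of the current phase. Then $|a'|\le T$, so

$$\Lambda_t-\Lambda_{t-1}=2Tb_t+b_t^2\ge2|a'|b_t+b_t^2.\tag{6}$$

For the first process, observe that

$$\exp\big(a_ts_t+\psi(q+s_t,a_t)\big)=e^{-qa_t}\big(1+(q+s_t)(e^{a_t}-1)\big).$$

This is affine in $s_t$, so its mean is $\exp\psi(q,a_t)$. Hence

$$\log\mathbb E_te^{K_t}-K_{t-1}=\psi(q,a_t)-\psi(q,a')-\tfrac18(\Lambda_t-\Lambda_{t-1}).$$

Taylor's theorem gives $\psi(q,a_t)-\psi(q,a')\le|a'|b_t/4+b_t^2/8$. The right side above is thus nonpositive by (6).

For the second process, the terms in $\mathbb E_ts_t^2$ cancel, leaving

$$\mathbb E_tQ_t-Q_{t-1}=q(1-q)\big(a_t^2-(a')^2\big)-\tfrac14(\Lambda_t-\Lambda_{t-1}).$$

The first term is at most $(2|a'|b_t+b_t^2)/4$, and (6) applies again.

Finally, $\mathbb E_tJ_t-J_{t-1}=(\|r_t\|^2-D^2\|u_t\|^2)\,\mathbb E_ts_t^2\le0$, because $\|u_t\|\ge1$. ∎

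Fix a validation point $i$, and write $z_t=(\theta+\Gamma\pi_t)x_i$. For each loss we construct a supermartingale $Y_t^i$ such that

$$Y_t^i\ge\ell_i(z_t),\qquad Y_0^i\le\ell_i(z_0)+\Phi(\rho).\tag{$*$}$$

We use Jensen's inequality in the following form: a concave nondecreasing function of a supermartingale is a supermartingale.

### B.3 Logistic, Squared, Hinge and Perceptron Losses

Take $w=x_i^\top$, so that $z_t=z_0+e_t$ and $Q_0(w)\le\rho^2$. With $\alpha,\zeta,h$ from Lemma 1, set

$$Y_t^i=\alpha(z_t)+h\big((z_0-\zeta)^2+2(z_0-\zeta)e_t+Q_t(w)\big).\tag{7}$$

The argument of $h$ is a supermartingale and is at least $(z_t-\zeta)^2$. Thus $Y^i_t$ is a supermartingale and is at least $\ell_i(z_t)$. A concave $h$ with $h(0)=0$ is subadditive, so $Y_0^i\le\ell_i(z_0)+h(\rho^2)$. This proves $(*)$.

### B.4 Cross-Entropy Loss

Take $w_c=\mathbf 1_cx_i^\top$. The corresponding process $e_t$ is $z_t(c)-z_0(c)$, and $K_0(\beta w_c)\le\beta^2\rho^2/2$ for every $\beta$. Put $\beta=\sqrt{2\log C}/\rho$, and consider the three processes

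$$-z_t(y_i)+\log\sum_c\exp\big(z_0(c)+K_t(w_c)\big),\tag{8}$$

$$-z_t(y_i)+\operatorname{lse}(z_0)+\frac1\beta\log\sum_c\exp K_t(\beta w_c),\tag{9}$$

$$-z_t(y_i)+\operatorname{lse}(z_0)+R\sqrt{J_t}.\tag{10}$$

All three are supermartingales by Lemma 4. Process (8) is at least $\ell_i(z_t)$ because $K_t(w_c)\ge z_t(c)-z_0(c)$. For (9) and (10), use

$$\operatorname{lse}(z_t)\le\operatorname{lse}(z_0)+\max_c\big(z_t(c)-z_0(c)\big).$$

The last term of each of these two processes is at least this maximum, so they too are at least $\ell_i(z_t)$.

The three initial values exceed $\ell_i(z_0)$ by at most

$$\frac{\rho^2}2,\qquad\frac{\log C}\beta+\frac{\beta\rho^2}2=\rho\sqrt{2\log C},\qquad2\rho\sqrt k,$$

respectively. Let $Y^i_t$ be the process with the smallest of these bounds. This proves $(*)$ with $\min\{\Phi(\rho),2\rho\sqrt k\}$ in place of $\Phi(\rho)$.

### B.5 Completing the Proof

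**Error.** Since $Y_t=\sum_iY_t^i$ is a supermartingale, one endpoint at each step satisfies $Y_t\le Y_{t-1}$. We evaluate both candidates to accuracy $\epsilon/(4n)$, so the chosen step increases $Y_t$ by at most $\epsilon/(2n)$. At the last step $t$, property $(*)$ gives

$$-G(S)\le Y_t\le Y_0+\epsilon/2\le-G(\pi_0)+m\Phi(\rho)+\epsilon/2.$$

The choice of $\pi_0$ now gives the claimed bound. The same argument gives the refined bound for cross-entropy.

**Running time.** The ellipsoid method finds a rational $\pi_0\in P$ in polynomial time (Grötschel et al. 1988). Each $u_t$ is found from a linear system determined by the input and the set of fractional coordinates. Its bit length is therefore bounded by a fixed polynomial.

Each step length has the form $(b-\pi_{t-1}(j))/u_t(j)$ with $b\in\{0,1\}$. A step thus multiplies a common denominator of the coordinates by an integer of polynomially bounded length. All iterates have polynomial bit length, and (7)–(10) can be evaluated to the required accuracy in polynomial time.

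**Exactness for scalar losses.** Take $|S|=1$ and two gradients $\pm(\sigma,0)$. For $0<R'<R$, take two validation points $(\pm R',b)$ with label $1$, where $b>0$ is small enough that their norms are at most $R$. Let $\theta=(0,\zeta/b)$.

The fractional point $(1/2,1/2)$ has average loss $\alpha(\zeta)$. Each feasible set has average loss $\alpha(\zeta)+h((\eta\sigma R')^2)$. The difference tends to $\Phi(\rho)$ as $R'\to R$. ∎

## C Proof of the Approximation Ratio (Theorem 3)

Adding a vector $v$ to the scores changes the cross-entropy by at most $\max_cv(c)-\min_cv(c)$. Every marginal gain of $G$ therefore lies in $[-\eta m\Delta,\eta m\Delta]$. By (2),

$$\eta mk\le F^*\le(4R^2+1)\eta mk.\tag{11}$$

Moreover, $F^*-F(S)=\mathrm{OPT}-G(S)$ whenever $|S|=k$.

**Part (a).** Apply Theorem 2 with $\rho=\sqrt2\eta R^2$ and accuracy $\epsilon\eta mk$. It gives

$$F^*-F(S)\le\eta m\min\{\eta R^4,\ 2R^2\sqrt{\log C},\ 2R^2\sqrt{2k}\}+\epsilon\eta mk.$$

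Divide by $F^*$ and use (11).

**Part (b).** Let $k_0=32R^4/\epsilon^2$. If $k\ge k_0$, part (a) with accuracy $\epsilon/2$ gives ratio $1-\epsilon$. If $k<k_0$, exhaustive search gives the first running time.

For the second running time, we replace exhaustive search by a search over clusters. Define the seminorm

$$\|g\|_{\mathcal V}^2=\frac1m\sum_i\|gx_i\|^2=\operatorname{tr}(g\Sigma g^\top),\qquad\Sigma=\frac1m\sum_ix_ix_i^\top.$$

Put $\tau=\epsilon/3$. Choose a maximal collection of training gradients with pairwise distances greater than $\tau$ in this seminorm, and call them centers. Assign each training point to a center within distance $\tau$.

If two sets of size $k$ have the same count at every center, their parameter updates differ by at most $2\tau\eta k$ in the seminorm. Cross-entropy is $\sqrt2$-Lipschitz in the scores. Their objective values therefore differ by at most $2\sqrt2\tau\eta mk\le\epsilon F^*$. It suffices to test one set for each feasible vector of counts.

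It remains to bound the number $N$ of centers. Let $s=\lceil16\sigma^2R^2/\tau^2\rceil$, and let $\Pi$ project onto the top $\min\{s,d\}$ eigenvectors of $\Sigma$. Since $\operatorname{tr}\Sigma\le R^2$, all remaining eigenvalues are at most $R^2/s$. The difference $g$ of two centers satisfies

$$\tau<\|g\|_{\mathcal V}\le R\|g\Pi\|+\frac{2\sigma R}{\sqrt s}\le R\|g\Pi\|+\frac\tau2.$$

The projected centers are thus $\tau/(2R)$-separated in a ball of radius $\sigma$ and dimension at most $Cs$. Comparing volumes gives $N\le(1+4\sigma R/\tau)^{Cs}$. There are at most $N^{k_0}$ vectors of counts, a number bounded in terms of $R$, $C$ and $\epsilon$.

**Part (c).** On the instances of Theorem 1, equation (11) gives $F^*\le5\eta mk$. The stated ratio would imply

$$\mathrm{OPT}-G(S)\le\tfrac12c_0\eta m\min\{\eta,\sqrt{\log C}\}\le c_0m\Phi(\eta),$$

and hence P = NP. A fully polynomial-time approximation scheme would achieve this ratio in polynomial time, because $k\le n$. ∎

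## D Proof of the Lower Bound for Greedy Selection (Lemma 2)

Since $F-G$ depends only on $|S|$, greedy selection makes the same choices for both functions.

Take standard basis vectors $e_1,e_2,f_1,f_2$, and put $\lambda=\eta/8$. Every point has label $1$. The validation features are $(e_i+f_i)/2$ for $i=1,2$. The training set has $k$ copies of $e_1$ (type I) and $k$ copies of $e_1/2+e_2/4$ (type II).

Let $\mu_i$ be the first score minus the second score at validation point $i$. Its loss is $\log(1+e^{-\mu_i})$. Choose $\theta$ to vanish on $e_1,e_2$ and to give $\mu_1=\mu_2=-2\lambda k$. Then $g_j=(\frac12,-\frac12)^\top x_j^\top$. Selecting a type I point adds $(4\lambda,0)$ to $(\mu_1,\mu_2)$, and selecting a type II point adds $(2\lambda,\lambda)$.

A type II point always gains less than $3\lambda$. The loss has slope at most $-3/4$ on $(-\infty,-\log3]$, so a type I point gains at least $3\lambda$ whenever $\mu_1+4\lambda\le-\log3$. Greedy selection therefore takes at least $k/2-(\log3)/(4\lambda)-1$ points of type I. Its final loss is at least

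$$-\mu_2\ge\tfrac32\lambda k-\lambda-\tfrac14\log3.$$

Selecting all the type II points gives $(\mu_1,\mu_2)=(0,-\lambda k)$, with total loss at most $\lambda k+2\log2$. The difference is at least

$$\lambda k/2-\lambda-2=\eta(k-2)/16-2.$$

Finally, (11) gives $F^*\le10\eta k$, which yields the bound on the ratio. ∎
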